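# Sharp Information Loss of Adaptive Sampling in Partially-Observable Change-Point Detection for Autocorrelated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a few of several autocorrelated streams can be read at a time, the power of a change-point test depends on the non-centrality that the sampling policy collects. Xu, Xian, Zhang and Liu state that, for decoupled state space models with a change at time zero, adaptive sampling loses only a bounded amount against an oracle. We study this loss for every stable linear Gaussian state space model, uniformly over the unknown change point. At regular shifts, which have full measure, bounded loss is compatible with sublinear loss at all other shifts exactly when a rank condition holds. A single policy loses $O(\sqrt n\log^2 n)$ at every shift and $O(\log n)$ at almost every shift. It loses $O(1)$ whenever the rank condition holds and some periodic schedule is optimal. We also find the optimal coefficient of $\log n$ at almost every shift whose optimum is periodic or unique. This covers almost every shift of the decoupled models.

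## I. Introduction

Monitoring systems in manufacturing, transportation and networking often have more variables than they can measure at once. The detector must then choose which variables to read without knowing when a change will occur or what it will look like.

Autocorrelation makes this choice harder, because the value of a measurement depends on all earlier choices. The best schedule may rotate among sensors, switching between schedules has a cost, and there may be no gap between the best schedule and the others.

Xu, Xian, Zhang and Liu [1] formulate the problem with a state space model, and measure a policy by the non-centrality of the likelihood ratio statistic. Their main result [1, Theorem 2] states that the non-centrality after $n$ steps is within $O(1)$ of an oracle value. It assumes a diagonal transition matrix, one nonzero entry in each row of the output matrix, and a change at time zero. It also imposes conditions on a best observation set and on the initial sampling. Example 1 shows that this conclusion cannot hold at all shifts, even for independent data. So one must determine when the loss is bounded, and how large it is otherwise.

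We address both questions for arbitrary stable dynamics, output matrices and sensing budgets, taking the best of all schedules as the benchmark. Our contributions are as follows.

1. We characterize bounded loss by a rank condition (Theorem 1).
2. We construct one policy whose loss is logarithmic at almost every shift, uniformly in the change point, with no gap or smoothness assumption (Theorem 2).
3. We identify the optimal coefficient of $\log n$ when the optimum is periodic or unique. The matching lower bound holds even if the change point is known (Theorem 3).

Section II discusses earlier work, and Section III sets up the problem. Section IV gives the policy and the theorems. Section V works out two examples, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

### A. Change detection under partial observation

Adaptive sampling for process monitoring was developed in [2] and linked to combinatorial bandits in [3]. First-order optimal delays are known for controlled sensing [4], for certain channels that are dependent at a common time [5], for upper confidence bound sampling [6], and for sparse shifts in functional data [7]. These optimality results concern data that are independent over time. We keep the temporal dependence of [1] and study the second-order term of the collected information.

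### B. Multi-armed bandits

The logarithmic cost of exploration is due to Lai and Robbins [8] and Graves and Lai [9]. Our constant $\kappa_e$ is a program of their type. Matching algorithms for finitely many actions appear in [10], [11], and our checks use their idea of solving the program at an estimated parameter.

Hao, Lattimore and Szepesvári [12] obtain bounded regret in linear contextual bandits when the optimal actions span the parameter space. Our rank condition is the analogue of theirs. A logarithmic cost of tracking an estimated optimum appears in adaptive regulation [13]. In bandits driven by a linear Gaussian system [14], the reward is the observation itself, which is a different objective.

### C. Scheduling and ergodic optimization

Sensor scheduling for detection with known correlated models is studied in [15]. Our set $\mathcal J$ and function $U$ are a rotation set and a calibrated subaction in the sense of ergodic optimization [16]. Typical optimizers in that theory are studied in [17]. The rule giving priority to periodic schedules adapts an idea of Cover [18]. The decay estimate in Lemma 1 is the Combes–Thomas argument [19].

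## III. Problem Formulation

The observations $Y_t\in\mathbb R^p$ and states $X_t\in\mathbb R^q$ satisfy
$$
Y_t=CX_t+\mathbf v_t,\qquad X_t=AX_{t-1}+f\,\mathbf 1\{t\ge\tau\}+\mathbf w_t .
$$
The noises are independent centered Gaussians with covariances $R\succ0$ and $Q\succeq0$, respectively. The matrices are known, $A$ has spectral radius less than one, and $X_0$ has the stationary in-control (IC) law. The shift $f\in\mathbb R^q$ and the change point $\tau\ge1$ are unknown.

Let $\mathcal Z$ be the family of $m$-element subsets of $\{1,\dots,p\}$. A policy chooses $Z(t)\in\mathcal Z$ from past observations and independent randomization. It then sees those coordinates of $Y_t$.

Let $e_t$ be the standardized prediction error of the IC Kalman filter. Then
$$
e_t=\tilde H_tf+\xi_t, \tag{1}
$$
where $\xi_t$ is standard Gaussian given the past and $Z(t)$. The matrix $\tilde H_t$ depends only on $\tau$ and $Z(1),\dots,Z(t)$, and vanishes for $t<\tau$. The non-centrality of [1, Proposition 2] after $n$ post-change observations is
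$$
\nu_n=\sum_{t=\tau}^{\tau+n-1}|\tilde H_tf|^2 .
$$
Let $\nu_n^*$ be its maximum over all sequences of observation sets. The *loss* is $\nu_n^*-\nu_n\ge0$, and we put
$$
\mathcal R_n(f,\tau)=\mathbb E_{f,\tau}(\nu_n^*-\nu_n),\qquad \bar{\mathcal R}_n(f)=\sup_{\tau\ge1}\mathcal R_n(f,\tau).
$$

"Almost every" refers to Lebesgue measure. The letters $c,K$ denote positive constants that may change between lines. We write $B^+$ for the pseudoinverse of $B$, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

## IV. Methodology

### A. Information carried by a schedule

A *word* $w=z_1\cdots z_n$ is a finite sequence in $\mathcal Z$. Put $M=C(I-A)^{-1}$ and $N_0=\ker M$. Let $M_z$ consist of the rows of $M$ indexed by $z$, and let $M_w$ stack $M_{z_1},\dots,M_{z_n}$. Let $\Gamma_w$ be the IC covariance of the observations taken along $w$. Define
$$
J(w)=M_w^\top\Gamma_w^{-1}M_w .
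$$

**Lemma 1.** There are $\lambda<1$ and uniformly bounded matrices $H(w)$ such that $J(w)$ is the sum of $H(v)^\top H(v)$ over the nonempty prefixes $v$ of $w$. With $H_t=H(Z(1)\cdots Z(t))$,
$$
\|H(uw)-H(w)\|\le K\lambda^{|w|},\qquad \|\tilde H_t-H_t\|\le K\lambda^{t-\tau}\quad(t\ge\tau). \tag{2}
$$
Moreover,
$$
\|J(uw)-J(u)-J(w)\|\le K, \tag{3}
$$
$$
c\sum_t|M_{z_t}g|^2\le g^\top J(w)g\le K\sum_t|M_{z_t}g|^2 . \tag{4}
$$
The constants depend only on the model.

### B. The optimal rate and the cost of learning it

By (3), the limit $\bar J(w)=\lim_kJ(w^k)/(k|w|)$ exists. Let $\mathcal J$ be the closure of the set of these matrices, and put
$$
\rho(f)=\max_{J\in\mathcal J}f^\top Jf,\qquad \Delta_f(J)=\rho(f)-f^\top Jf .
$$
Write $\mathcal J^*(f)$ for the set of maximizers. The function $\sqrt\rho$ is a seminorm, and by (4) it is comparable to $|Mf|$.

For a symmetric matrix $\Theta$, define
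$$
D_\Theta(w)=|w|\max_{J\in\mathcal J}\langle\Theta,J\rangle-\langle\Theta,J(w)\rangle,
$$
$$
\tilde D_\Theta(w)=\liminf_{n}\min_{|v|=n}D_\Theta(wv),\qquad U_\Theta=\tilde D_\Theta-D_\Theta .
$$
A vector subscript $f$ stands for $\Theta=ff^\top$.

**Lemma 2.** The following hold for $\mathcal Z$ and for each nonempty sub-alphabet.

(a) We have $\|J(w)-|w|\bar J(w)\|\le K$. The set $\mathcal J$ is compact and convex, and consists of the limits of sequences $J(w_n)/n$ with $|w_n|=n$.

(b) For all $n$, $\big|\min_{|w|=n}D_\Theta(w)\big|\le K\|\Theta\|$.

(c) We have $\|U_\Theta\|_\infty\le K\|\Theta\|$ and $\tilde D_\Theta(w)=\min_z\tilde D_\Theta(wz)$. The map $\Theta\mapsto U_\Theta$ is Borel and has separable range in the supremum norm.

Lemmas 1 and 2 give $\nu_n^*=n\rho(f)+O(1)$ and
$$
\big|\nu_n^*-\nu_n-D_f\big(Z(\tau)\cdots Z(\tau+n-1)\big)\big|\le K|f|^2 . \tag{5}
$$

Call $f$ *periodic* if $\bar J(w)\in\mathcal J^*(f)$ for some word $w$. An optimal fixed observation set is the case $|w|=1$.

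Call $f$ *regular* if, for every $J\in\mathcal J^*(f)$, we have $\rho(f+g)=\rho(f)$ for all sufficiently small $g\in\ker J$.

**Proposition 1.** Almost every $f$ is regular. At a regular $f$, all matrices in $\mathcal J^*(f)$ have the same kernel $N(f)\supseteq N_0$, and there is $c_f>0$ such that
$$
\Delta_f(J)\ge c_f\,g^\top Jg\qquad(J\in\mathcal J,\ g\in N(f),\ |g|=1). \tag{6}
$$

For regular $f$, let $\mathcal B(f)=\{g\in N(f):\rho(f+g)>\rho(f)\}$. These perturbations are invisible to the optimal matrices, yet they make another matrix better. The *exploration constant* is
$$
\kappa_e(f)=\inf\big\{s\Delta_f(J):\ s\ge0,\ J\in\mathcal J,\ s\,g^\top Jg\ge2\ \text{ for all }g\in\mathcal B(f)\big\}. \tag{7}
$$

The *tracking constant* $\kappa_t(f)$ is zero if $f$ is periodic. Otherwise, suppose that $\mathcal J^*(f)=\{J^*\}$ and
$$
\rho(f+h)=\rho(f)+\nabla\rho(f)^\top h+h^\top Gh+o(|h|^2). \tag{8}
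$$
Such an expansion exists almost everywhere, by Alexandrov's theorem for convex functions [20]. In this case put
$$
\kappa_t(f)=\operatorname{tr}\big[(G-J^*)(J^*)^+\big]. \tag{9}
$$
Let $\mathcal D$ be the set of regular shifts at which $\kappa_t$ has been defined, and put $\kappa=\kappa_e+\kappa_t$ on $\mathcal D$.

**Proposition 2.** At regular $f$, the constant $\kappa_e(f)$ is finite, and it vanishes exactly when $N(f)=N_0$. In (9), $G-J^*$ is positive semidefinite and vanishes on $N(f)$. If $A,Q,R$ are diagonal and each row of $C$ has one nonzero entry, then $\mathcal D$ has full measure.

### C. Restarted sampling with checks

Let $\mathcal N$ be the finite family of intersections of one or more subspaces $\ker M_z$. For $N\in\mathcal N$, put $\mathcal Z_N=\{z:M_zN=0\}$. We write $\mathcal J_N,\rho_N,D^N,\tilde D^N,U^N$ for the objects above on this alphabet. Let $P$ and $P_0$ be the orthogonal projections onto $N^\perp$ and $N_0^\perp$. Then $\rho_N(f)=\rho_N(Pf)$.

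Fix $\epsilon\in(0,1)$ and set
$$
L_j=\lceil e^{\epsilon j}\rceil,\qquad \delta_j=j^2e^{-\epsilon j/2},\qquad \gamma_k=4\epsilon(1+\epsilon)k .
$$
Choose $\ell_0\ge4$ so large that, for $j\ge\ell_0$:

- $\delta_j$ is decreasing and at most $1$;
- $L_j/j$ exceeds twice the constant in (3);
- for each $N$, cycling through $\mathcal Z_N$ for $L_j$ steps gives $J\succeq(L_j/j)P$.

For each $N$, list the nonempty words over $\mathcal Z_N$ as $u_1,u_2,\dots$, and define the closed sets
$$
E_i=\{y\in N^\perp:y^\top\bar J(u_i)y=\rho_N(y)\}.
$$
Choose $j_i\ge\max(i,\ell_0)$ so large that, in $N^\perp$,
$$
\operatorname{Leb}\{y:|y|\le i,\ 0<\operatorname{dist}(y,E_i)\le2\delta_{j_i}\}\le2^{-i}. \tag{10}
$$

The policy, *restarted sampling with checks* (RSC), consists of runs. A new run starts as soon as the previous one ends.

**Algorithm 1 (one run).** Draw $N$ uniformly from $\mathcal N$, and draw $\ell\ge\ell_0$ with probability proportional to $e^{-\ell^2}$. In stage $\ell$, play the word $w_\ell$ that cycles through $\mathcal Z_N$ for $L_\ell$ steps. Write $W_j=w_\ell\cdots w_j$. Each stage $j>\ell$ has four steps.

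1. Summing over the steps of the words $w_i$ of this run with $j/2\le i<j$, compute
$$
B_j=\sum PH_t^\top H_tP,\qquad \hat y_j=B_j^+\sum PH_t^\top e_t . \tag{11}
$$
End the run if $|\hat y_j|\le\delta_j$.
2. If $N\ne N_0$ and $j=k^2$ for an integer $k$, perform Algorithm 2.
3. Choose a word $w_j$ of length $L_j$ over $\mathcal Z_N$.
   - If some $i$ satisfies $j_i\le j$ and $\operatorname{dist}(\hat y_j,E_i)\le\delta_j$, take the least such $i$. Let $w_j$ be the segment of $u_iu_i\cdots$ starting at position $|W_{j-1}|+1$.
   - Otherwise put $y_j=\hat y_j+\epsilon L_j^{-1/2}\zeta_j$, with $\zeta_j$ independent and uniform in the unit ball of $N^\perp$. Using Lemma 2(c), choose $w_j$ so that $\tilde D^N_{y_j}(W_j)=\tilde D^N_{y_j}(W_{j-1})$.
4. If $J(w_j)\succeq(L_j/j)P$, play $w_j$. Otherwise end the run.

**Algorithm 2 (the check at stage $j=k^2$).**

1. Cycle through $\mathcal Z$ exactly $\lceil\sqrt k\rceil$ times. From these observations compute $\check f$ as in (11), with $P_0$ in place of $P$. Put $\bar f=\hat y_j+(I-P)\check f$.
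2. Call a nonempty word $v$ feasible if $|v|\le k^{1.1}$ and $g^\top J(v)g\ge\gamma_k$ for every $g\in N$ satisfying
$$
\sqrt{\rho(\bar f+g)}>\sqrt{\rho_N(\bar f)}+1/\log k. \tag{12}
$$
End the run if $|\bar f|>\log k$ or no word is feasible. Otherwise play a feasible $v$ minimizing $D_{\bar f}(v)$.
3. Stack the $e_t$ and $H_t$ along $v$ into $e$ and $H$. Let $\Pi$ project onto the column space of $H$. End the run if $|\Pi(e-H\bar f)|>k^{0.4}$.

The policy uses none of $f$, $\tau$ and $n$.

### D. Properties of the policy

**Theorem 1 (bounded loss).** Let $f$ be regular.

(i) If $f$ is periodic and $N(f)=N_0$, then RSC satisfies $\sup_n\bar{\mathcal R}_n(f)<\infty$.

(ii) If $N(f)\ne N_0$, then $\mathcal B(f)$ is nonempty. Fix $\tau$ and any policy with $\mathbb P_{f,\tau}(\liminf_n(\nu_n^*-\nu_n)<\infty)>0$. For every $g\in\mathcal B(f)$, its loss under $f+g$ grows linearly with positive probability.

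The condition $N(f)=N_0$ says that the optimal information matrices have the same rank as $M$. Part (ii) applies whether $O(1)$ is read almost surely, in probability or in expectation.

**Theorem 2 (upper bounds).** Put $K_0=1+\max_{J\in\mathcal J}\|J\|$. RSC satisfies:

(i) $\bar{\mathcal R}_n(f)=O(\sqrt n\log^2n)$ for every $f$;

(ii) $\bar{\mathcal R}_n(f)=O(\log n)$ for almost every $f$;

(iii) for every regular periodic $f$, and for almost every $f\in\mathcal D$,
$$
\limsup_n\frac{\bar{\mathcal R}_n(f)}{\log n}\le(1+K_0\epsilon)\,\kappa(f).
$$

**Theorem 3 (lower bound).** Fix $\tau$. Consider any policy, possibly depending on $\tau$, such that for almost every $f$ we have $\mathcal R_n(f,\tau)=o(n^\alpha)$ for all $\alpha>0$. Then
$$
\liminf_n\frac{\mathcal R_n(f,\tau)}{\log n}\ge\kappa_e(f)\quad\text{for almost every }f,
$$
$$
\limsup_n\frac{\mathcal R_n(f,\tau)}{\log n}\ge\kappa(f)\quad\text{for almost every }f\in\mathcal D .
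$$

Since $\epsilon$ is arbitrary, $\kappa$ is the optimal coefficient almost everywhere on $\mathcal D$, whether or not $\tau$ is known. By Proposition 2, this settles the coefficient at almost every shift of the stable models in [1, Theorem 2].

**Remark 1.** Periodicity is needed in Theorem 1(i) only to serve all shifts with one policy. Given a regular $f$ with $N(f)=N_0$, add to the head of the list for $N_0$ an infinite schedule along which $\tilde D_f$ is constant, with the set $E=\{P_0f\}$. The proofs of Theorems 1(i) and 2(i) still apply, since they use only that each $E_i$ is closed and satisfies (15) below. Thus, for **every** regular $f$, a policy with bounded expected loss at $f$ and sublinear expected loss at all shifts exists if and only if $N(f)=N_0$.

## V. Examples

**Example 1 (independent streams).** Let $A=0$, $C=I$, $Q=R=I/2$ and $m=1$, with $p\ge2$. Then $\mathcal J$ consists of the nonnegative diagonal matrices of trace one, and $\rho(f)=\max_if_i^2$.

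Suppose $|f_1|>\max_{i>1}|f_i|$. Then $f$ is regular and periodic, and $N(f)=\{g:g_1=0\}\ne N_0$. The constraints in (7) reduce to $sJ_{ii}\ge2/(|f_1|-|f_i|)^2$ for $i>1$, so
$$
\kappa(f)=2\sum_{i>1}\frac{|f_1|+|f_i|}{|f_1|-|f_i|}.
$$
This model has the structure required in [1, Theorem 2], and the oracle value there is $n\rho(f)$. For $p=2$, Theorem 1(ii) shows that no policy, however initialized, has bounded loss at both $(2,1)$ and $(2,3)$. Counting information from an estimated change point, as [1] does, can only reduce it when the change occurs at the start.

**Example 2 (coupled streams).** Let $C=Q=R=I_2$, $m=1$ and
$$
A=\begin{pmatrix}0&\sqrt2\\0&0\end{pmatrix}.
$$
The only correlated pairs are $(Y_{2,t-1},Y_{1,t})$, with correlation $1/2$. The standardized post-change means are $\mu_1=(f_1+\sqrt2f_2)/2$ and $\mu_2=f_2/\sqrt2$. Every word splits into independent blocks $1$, $2$ and $21$, so
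$$
\rho=\max\Big\{\mu_1^2,\ \mu_2^2,\ \tfrac23(\mu_1^2-\mu_1\mu_2+\mu_2^2)\Big\}.
$$
On the open set where the third term is strictly largest, alternation is optimal and its information matrix is invertible. RSC has bounded loss there, although it reads only one sensor at a time.

At $\mu=(1,-1/2)$ we have $\rho=7/6$. The one-step rule underlying [1], even when given $f$ and $\tau$, selects sensor 1 at every time after $\tau$. It therefore loses $n/6+O(1)$.

## VI. Conclusion

For stable state space models, a rank condition decides at each regular shift whether bounded information loss is possible. Logarithmic loss is attainable at almost every shift, uniformly in the change point. Almost everywhere on $\mathcal D$, the optimal coefficient is $\kappa_e+\kappa_t$.

Some questions remain. At nonperiodic shifts with several optimal matrices, we obtain the order $\log n$ almost everywhere but not the coefficient. We do not know whether $\kappa_t$ can be positive on a set of positive measure. Finally, RSC assumes exact solutions of the scheduling problems, and we make no claim about its computational cost.

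## Appendix

We use Lusin's theorem together with the Lebesgue density theorem in the following form. For a Borel map from a Euclidean space to a separable metric space, almost every point lies in, and is a density point of, a compact set on which the map is continuous.

### A. Proof of Lemma 1

The IC autocovariances $\Gamma(k)$ decay geometrically, and $rI\preceq\Gamma_w\preceq KI$ with $r=\lambda_{\min}(R)$. This proves (4).

Let $T=\operatorname{diag}(e^{\alpha t}I_m)$. For a sufficiently small fixed $|\alpha|$,
$$
\|T\Gamma_wT^{-1}-\Gamma_w\|\le\sum_k\|\Gamma(k)\|(e^{|\alpha k|}-1)\le r/2 .
$$
Hence $\|T\Gamma_w^{-1}T^{-1}\|\le2/r$. So the blocks of $\Gamma_w^{-1}$ decay geometrically away from the diagonal, uniformly in $w$.

Write $w=vz$. Let $\beta$ be the coefficient matrix of the IC linear predictor of the last observation, and let $V\succeq rI$ be its error covariance. The blocks of $\beta$ decay geometrically in the lag. Put
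$$
H(w)=V^{-1/2}(M_z-\beta M_v).
$$
This matrix is bounded, and the Schur complement formula gives $J(w)=J(v)+H(w)^\top H(w)$.

For the word $uw$, split the predictor as $(\beta_1,\beta_2)$ according to $u$ and $v$. The normal equations give $(\beta-\beta_2)\Gamma_v=\beta_1\Gamma_{u,v}$, where $\Gamma_{u,v}$ is the cross-covariance. Thus $\beta_1$, $\beta_1M_u$ and $\beta-\beta_2$ are exponentially small in $|w|$, and so is the change in $V$. Since $\|M_v\|\le K\sqrt{|w|}$, the first bound in (2) follows after enlarging $\lambda$. Summing it gives (3).

The choice of $Z(t)$ depends only on the observed past and independent randomization. The conditional law of the next observation is therefore the one for the realized word. This gives (1), where $\tilde H_t$ is obtained from $H_t$ by replacing $M$ at each time $s$ with
$$
C(I-A^{s-\tau+1})(I-A)^{-1}\mathbf 1\{s\ge\tau\}.
$$
Geometric decay of $\beta$ and of the powers of $A$ gives the second bound in (2). ∎

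### B. Proofs of Lemma 2 and Propositions 1–2

*Lemma 2.* Iterating (3) gives the inequality in (a). Concatenating long powers of two words proves convexity. Prefixes of periodic schedules and a diagonal argument give the description by limits.

Part (a) implies $D_\Theta\ge-K\|\Theta\|$. For the other direction, cut $u^{kn}$ into pieces of length $n$, apply (3), and let $k\to\infty$. This gives
$$
n\langle\Theta,\bar J(u)\rangle\le\max_{|w|=n}\langle\Theta,J(w)\rangle+K\|\Theta\|
$$
for every $u$, proving (b).

The bound in (c) follows from (b) and (3). The recursion holds because a lower limit commutes with a finite minimum. By (2),
$$
|U_\Theta(uw)-U_\Theta(w)|\le K\|\Theta\|\lambda^{|w|}.
$$
So $U_\Theta$ is a uniform limit of functions of finitely many final letters, and such limits form a separable space. Each $U_\Theta(w)$ is Borel in $\Theta$, and the norm is a countable supremum. Hence the map is Borel. ∎

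*Proposition 1.* Write $J\in\mathcal J$ as a limit of $J(w_n)/n$, and pass to a subsequence along which the letter frequencies converge. By (4), $\ker J$ is the intersection of the subspaces $\ker M_z$ over letters of positive frequency. Hence $\ker J\in\mathcal N$.

If $JN=0$, only $o(n)$ letters lie outside $\mathcal Z_N$. By (3), replacing one letter changes $J(w_n)$ by at most $K$. Therefore
$$
\mathcal J_N=\{J\in\mathcal J:JN=0\}.
$$

On each coset of $N$, the function $\rho_N$ is constant and $\rho\ge\rho_N$ is convex. So $\{\rho=\rho_N\}$ meets the coset in a convex set, whose boundary is null in the coset. Every nonregular shift lies on such a boundary for some $N\in\mathcal N$. By Fubini's theorem, these shifts form a null set.

Now let $f$ be regular and $J^*\in\mathcal J^*(f)$. For a small $\delta>0$, all unit $g\in\ker J^*$ and all $J\in\mathcal J$,
$$
f^\top Jf+\delta^2g^\top Jg=\tfrac12\sum_\pm(f\pm\delta g)^\top J(f\pm\delta g)\le\rho(f).
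$$
This proves (6). It also shows that every optimal matrix vanishes on $\ker J^*$, so the kernels agree. ∎

*Proposition 2.* If $N(f)=N_0$, then $\mathcal B(f)$ is empty and $\kappa_e=0$. Otherwise every $g\in N(f)\setminus N_0$ has a multiple in $\mathcal B(f)$, and (6) gives $\kappa_e>0$. By regularity, $\mathcal B(f)$ has positive distance from $N_0$. Cycling through $\mathcal Z$ is therefore feasible in (7) for large $s$, so $\kappa_e<\infty$.

The inequality $\rho(f+h)\ge(f+h)^\top J^*(f+h)$ is an equality at $h=0$, so $G\succeq J^*$. Regularity gives $g^\top Gg=0$ on $N(f)$.

In the diagonal case, observations of different state coordinates are independent, so every $J\in\mathcal J$ is diagonal. Where $\rho$ is differentiable, every optimal $J$ satisfies $2Jf=\nabla\rho(f)$. This determines $J$ when no coordinate of $f$ vanishes. ∎

### C. Proofs of Theorem 1(i) and Theorem 2

If $Mf=0$, then $D_f=0$ and (5) suffices. Assume $Mf\ne0$. Constants, thresholds for "large", and $o(\cdot)$ terms may now depend on $f$ and $\epsilon$. They are deterministic and do not depend on $\tau$ or on the run.

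A run is *relevant* if it starts at or after $\tau$, or contains time $\tau-1$. In the first case put $a=\ell$. In the second put $a=2i$, where $i$ is the stage containing $\tau-1$. At stages $j>a$, the estimate (11) uses only post-change data.

For a relevant run, let $\mathbb P'$ and $\mathbb E'$ condition on $(N,\ell)$ and on the history before the later of $\tau$ and the start of the run. Put $y=Pf$, and call stage $j$ *accurate* if $|\hat y_j-y|\le\delta_j$.

**Step 1: Estimation.** We have
$$
\hat y_j-y=B_j^+(S_j+b_j),\qquad S_j=\sum PH_t^\top\xi_t,\qquad |b_j|\le Kj. \tag{13}
$$
Indeed, $J(w_i)(I-P)=0$, so by (3) the component $(I-P)f$ contributes at most $K$ per word. By (2), the terms $(\tilde H_t-H_t)f$ contribute at most $K$ in total.

The previous word was played, so (3) and the choice of $\ell_0$ give $B_j\succeq(cL_j/j)P$. If the run ends earlier, we stop the sums $S_j$ and $B_j$ at that time. Then $S_j$ is a martingale sum of at most $KL_j$ conditionally Gaussian terms with bounded variance. Hence, for $j>a$,
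$$
\mathbb P'(\text{stage }j\text{ is entered and is inaccurate})\le Ke^{-cj^2}. \tag{14}
$$
Similarly, in a check with $k^2>a$, we have $|\check f-P_0f|\le k^{-1/5}$ except with conditional probability $Ke^{-ck^{1/10}}$.

By (3) and Lemma 2, a subword has loss at most that of the whole word plus a constant. In particular,
$$
D^N_{y'}(v)\le K|y'|^2\quad\text{for }y'\in E_i\text{ and every subword }v\text{ of }u_iu_i\cdots. \tag{15}
$$
At an accurate stage, either planning rule therefore gives $D^N_{y'}(w_j)\le K$ for some $y'$ with $|y'-y|\le2\delta_j$. It follows that
$$
D^N_y(w_j)\le KL_j\delta_j. \tag{16}
$$

Under the IC law, (14) holds with $y=0$ for all $j>\ell$. By the ending rule in step 1 of Algorithm 1 and the law of $\ell$, an IC run takes an observation in stage $i$ with probability at most $Ke^{-ci^2}$. At most $Ke^{\epsilon i}$ starting times allow that stage to contain $\tau-1$. Summing over them shows that the run containing $\tau-1$ has $\mathbb Ee^{2a}\le K$. For each later run, the same bound holds conditionally on the past, by the law of $\ell$.

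**Step 2: Runs with $\rho_N(f)<\rho(f)$.** Here $N\ne N_0$, so checks take place. Consider an accurate stage $j=k^2>a$, with $k$ large, at which a word $v$ is played.

Put $g=(I-P)(f-\bar f)$. Then $\bar f+g=f+\hat y_j-y$, so $g$ satisfies (12). Since $|g|\le K\log k$, (3) gives $|Hg|^2\ge\gamma_k-K\log^2k$. Also $e-H\bar f$ differs from $Hg+\xi$ by a vector of norm at most $K$, where $\xi$ stacks the noises. Projecting onto the direction of $Hg$, the conditional probability of passing is at most
$$
\exp\{-\tfrac12(|Hg|-K-k^{0.4})^2\}\le e^{-(2\epsilon+\epsilon^2)k}.
$$

Multiply these bounds over the checks with index in $(\max(\sqrt a,k^{2/3}),k]$. By (14), the probability that one of them is inaccurate is at most $Ke^{-ck^{8/3}}$. Thus
$$
\mathbb P'(\text{the run goes beyond stage }k^2)\le Ke^{2a-(\epsilon+\epsilon^2/3)k^2}.
$$
The length through stage $(k+1)^2$ is at most $Ke^{\epsilon(k+1)^2}$. Summing over $k$, the conditional expected length of the run is at most $Ke^{2a}$.

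**Step 3: A subspace whose runs survive.** Let $N$ be maximal among the kernels of matrices in $\mathcal J^*(f)$. Every matrix in the compact set $\mathcal J^*(f)\cap\mathcal J_N$ has kernel exactly $N$. By (16) and compactness, large accurate stages satisfy
$$
J(w_j)\succeq cL_jP. \tag{17}
$$
Also $y\ne0$, since $\rho_N(y)=\rho(f)>0$. So steps 1 and 4 of Algorithm 1 do not end the run at these stages.

Consider a large check with both estimates accurate, so that $|\bar f-P_0f|\le2k^{-1/5}$. Every $g$ in (12) then satisfies
$$
\sqrt{\rho(f+g)}>\sqrt{\rho(f)}+1/(2\log k). \tag{18}
$$
Hence $|Mg|\ge c/\log k$, and cycling through $\mathcal Z$ for $\lfloor k^{1.1}\rfloor$ steps is feasible. The test statistic is at most $Kk^{0.35}+|\Pi\xi|$, and $\Pi$ has rank at most $q$. So the check fails with probability at most $Ke^{-ck^{0.8}}$.

All the exceptional probabilities are summable. Therefore, uniformly over $j>a$,
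$$
\mathbb P'(\text{the run ends at some stage}\ge j)=o(1)\qquad(j\to\infty). \tag{19}
$$
Each new run draws this $N$ and a fixed large $\ell$ with positive probability. So each run starting at or after $\tau$ continues forever with conditional probability at least $c$. Write $\pi=\mathbb P'(\text{the run never ends})$. At most one run never ends, so
$$
\mathbb E\sum_{\text{relevant runs}}e^{2a}\le K,\qquad \mathbb E\sum_{\text{relevant runs}}\pi\le1. \tag{20}
$$

**Step 4: Every shift.** Put $j(n)=\lfloor\epsilon^{-1}\log n\rfloor+1$. By time $\tau+n-1$, a relevant run has not passed stage $\max(a,j(n))$. By (3) and (5), it suffices to add the losses $D_f$ of the runs through that stage, with an extra $K$ per run.

Step 2 handles runs with $\rho_N(f)<\rho(f)$. For the others, $D_f=D_y^N$ on words over $\mathcal Z_N$, and a check at stage $j$ has length at most $Kj$. By (14) and (16), the conditional expected loss of such a run is at most
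$$
Ke^{2a}+K\sum_{j\le j(n)}(L_j\delta_j+j)\le Ke^{2a}+K\sqrt n\log^2n .
$$
With (20), this proves Theorem 2(i).

**Step 5: Regular shifts and the cost of checks.** From now on $f$ is regular, and Step 3 applies to $N(f)$.

Suppose $\rho_N(f)=\rho(f)$ but $N\ne N(f)$. Then $N\subsetneq N(f)$. For a unit $g\in N(f)\cap N^\perp$, (6) and (16) give
$$
g^\top J(w_j)g\le KL_j\delta_j<L_j/j
$$
at large accurate stages. The run ends at any such stage, so its expected length is at most $Ke^{2a}$ by (14). Thus runs with $N\ne N(f)$ contribute $O(1)$ in total. We now consider runs with $N=N(f)$.

Suppose $N\ne N_0$. Fix $\eta>0$ and a feasible pair $(s,J)$ in (7). Feasibility forces $J$ to be positive definite on $N\cap N_0^\perp$. By Lemma 2(a), there are words $v_k$ of length $\lceil(1+\eta)s\gamma_k/2\rceil$ with $J(v_k)/|v_k|\to J$. For large $k$ and all $g\in\mathcal B(f)$,
$$
g^\top J(v_k)g\ge\frac{|v_k|}{1+\eta}\,g^\top Jg\ge\gamma_k .
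$$

By (18), $v_k$ is feasible when both estimates are accurate. In that case $D_{\bar f}$ and $D_f$ differ by at most $Kk^{0.9}$ on all feasible words. The initial cycles and the inaccurate cases cost $o(k)$ in expectation. Optimizing over $s,J,\eta$ and using (19), the expected cost of a check with $k^2>a$ is at most
$$
\pi\kappa_e(f)\gamma_k/2+o(k).
$$
Sum over $k^2\le j(n)$ and use (20). The checks contribute at most
$$
\big((1+\epsilon)\kappa_e(f)+o(1)\big)\log n . \tag{21}
$$
This includes the cost $K$ of cutting each check out of the run by (3). If $N(f)=N_0$, these runs have no checks. It remains to bound $D_y^N(W_j)$.

**Step 6: Periodic shifts.** An optimal periodic word has information matrix with kernel $N$, so by (4) it uses only letters of $\mathcal Z_N$. Let $i$ be least with $y\in E_i$. The earlier sets are closed and miss $y$, so every large accurate stage selects $u_i$.

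Thus $W_j$ agrees with a prefix of $u_iu_i\cdots$, except at stages up to $\max(a,K)$ and at inaccurate stages. Each changed letter costs at most $K$. By (14) and (15), the expected loss of the words played is at most $Ke^{2a}$, uniformly in $j$. With (20) and (21), this proves Theorem 1(i) and the periodic case of Theorem 2.

**Step 7: Nonperiodic shifts.** Now $y$ belongs to no $E_i$. Since $\mathcal N$ is finite, we may discard a null set of $f$ and assume the following.

- For large $j$, no $E_i$ with $j_i\le j$ lies within $2\delta_j$ of $y$. This follows from (10) and the Borel–Cantelli lemma.
- Both $\rho$ and $\rho_N$ have expansions (8) at $f$, with matrices $G$ and $G_N$. Since $\rho_N\le\rho$ with equality at $f$, we have $G_N\preceq G$.
- The point $y$ lies in, and is a density point of, a compact subset of $N^\perp$ on which $y'\mapsto U^N_{y'}$ is continuous.

Put $x_j=\tilde D^N_y(W_j)-\tilde D^N_y(W_{j-1})$ if $w_j$ is played, and $x_j=0$ otherwise. Then $0\le x_j\le KL_j$. By Lemma 2(c), it suffices to sum the $x_j$. Stages up to $2a$ cost at most $Ke^{2a}$, so let $j>2a$ be large.

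Let $\mathcal G_j$ be the event that stage $j$ is entered and all stages in $[j/2,j]$ are accurate. By (14), $\mathbb E'[x_j;\mathcal G_j^c]=o(1)$. On $\mathcal G_j$, only the second planning rule can be used. Put
$$
h=\hat y_j-y+\epsilon L_j^{-1/2}\zeta_j .
$$
On $\mathcal G_j$ we have $|h|\le2\delta_j$, and (17) gives $B_j\succeq cL_jP$. By (13),
$$
\mathbb E'[L_j|h|^2;\mathcal G_j]\le K. \tag{22}
$$

When $w_j$ is played, define
$$
\phi(s)=\tilde D^N_{y+sh}(W_j)-\tilde D^N_{y+sh}(W_{j-1}).
$$
Then $\phi\ge0$, $\phi(1)=0$ and $\phi(0)=x_j$. For fixed $\eta\in(0,1)$,
$$
x_j\le\phi(0)-\frac{1+\eta}{\eta}\phi(1)+\frac1\eta\phi(1+\eta).
$$
This combination annihilates affine functions of $s$ and sends $s^2$ to $1+\eta$. Put $\hat J_j=J(W_j)-J(W_{j-1})\succeq0$. Expanding $\rho_N$ gives
$$
x_j\le(1+\eta)h^\top(L_jG-\hat J_j)h+o(1)L_j|h|^2+K_\eta\sum_{s\in\{1,1+\eta\}}\|U^N_{y+sh}-U^N_y\|_\infty . \tag{23}
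$$

The last sum accounts for the cost of switching schedules. It is bounded on $\mathcal G_j$. On that event, $\sqrt{L_j}h$ is tight by (22), and it has bounded density on $N^\perp$ because of $\zeta_j$. By the density-point property, the expectation of this sum on $\mathcal G_j$ tends to zero. Now (22) and (23) give $\mathbb E'x_j\le K$. With (20) and (21), this proves Theorem 2(ii).

Suppose also that $\mathcal J^*(f)=\{J^*\}$. Put
$$
T_j=\sum_{j/2\le i<j}L_i\sim\frac{L_j}{e^\epsilon-1}.
$$
By (16) and compactness, $\hat J_j/L_j\to J^*$ and $B_j/T_j\to J^*$ uniformly on $\mathcal G_j$.

By (14) and (19), outside an event of probability $o(1)$, either the run ends before stage $j/2$, or it never ends and $\mathcal G_j$ holds. The stopped sums therefore satisfy
$$
\mathbb E'S_jS_j^\top=\mathbb E'B_j=T_j(\pi J^*+o(1)).
$$
Now use (13), the inequality $G\succeq J^*$, and the fact that $\zeta_j$ is centered and independent of $\mathcal G_j$ and $\hat y_j$. We obtain
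$$
\mathbb E'[L_jh^\top(G-J^*)h;\mathcal G_j]\le\pi\big\{(e^\epsilon-1)\kappa_t+\epsilon^2\operatorname{tr}(G-J^*)\big\}+o(1).
$$
Here $\operatorname{tr}(G-J^*)\le\|J^*\|\kappa_t$ and $e^\epsilon-1\le\epsilon+\epsilon^2$. Since $\eta$ in (23) is arbitrary,
$$
\mathbb E'x_j\le\pi\epsilon(1+K_0\epsilon)\kappa_t+o(1).
$$
Sum over $j\le j(n)$, apply (20), and add (21). This proves Theorem 2(iii). ∎

### D. Proofs of Theorem 1(ii) and Theorem 3

Fix $\tau$ and omit it from the notation. Write $Z^n=Z(1)\cdots Z(n)$ and $J_n=\sum_{t\le n}\tilde H_t^\top\tilde H_t$. Since $\tau$ is fixed, $J_n=J(Z^n)+O(1)$ and the loss is $D_f(Z^n)+O(1)$. By (1), the log-likelihood ratio of $f+g$ against $f$ is, under $\mathbb P_f$,
$$
\sum_{t\le n}(\tilde H_tg)^\top\xi_t-\tfrac12g^\top J_ng. \tag{24}
$$

Let $f$ be regular with $N(f)\ne N_0$. The set $\mathcal B(f)$ is nonempty by the proof of Proposition 2. For $g\in\mathcal B(f)$, no matrix is optimal for both $f$ and $f+g$. By compactness and Lemma 2(a),
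$$
D_f(w)+D_{f+g}(w)\ge c|w|-K. \tag{25}
$$

**Proof of Theorem 1(ii).** The loss of a prefix is at most that of the whole word plus $K$. So the event $\mathcal E=\{\sup_nD_f(Z^n)<\infty\}$ has positive $\mathbb P_f$-probability.

On $\mathcal E$, (6) gives $\sup_ng^\top J_ng<\infty$. The martingale in (24) then converges, so the likelihood ratio has a positive limit $\mathcal L_\infty$. By the Lebesgue decomposition,
$$
\mathbb P_{f+g}(\mathcal E)\ge\mathbb E_f[\mathcal L_\infty;\mathcal E]>0.
$$
On $\mathcal E$, (25) gives linear loss under $f+g$. ∎

**Proof of Theorem 3.**

**Step 1: Exploration.** The Bretagnolle–Huber inequality [21, Lemma 2.6] states that
$$
\int\min(d\mathbb P,d\mathbb Q)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.
$$
With (24) and (25), it gives
$$
\mathcal R_n(f)+\mathcal R_n(f+g)+K\ge cn\exp\big(-\tfrac12\mathbb E_fg^\top J_ng\big).
$$
The set $\mathcal B(f)$ is open in $N(f)$. By Fubini's theorem, for almost every $f$ the growth hypothesis holds at $f$, and at $f+g$ for a dense set of $g\in\mathcal B(f)$. For these $g$,
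$$
\liminf_n\frac{\mathbb E_fg^\top J_ng}{\log n}\ge2. \tag{26}
$$

Let $P_1$ project onto $N_1=N(f)\cap N_0^\perp$. Let $\mathcal T$ be the set of symmetric matrices $T=P_1TP_1$ with $g^\top Tg\ge2$ on $\mathcal B(f)$. By (7), the convex cone
$$
\{(sP_1JP_1,x):s\ge0,\ J\in\mathcal J,\ x\ge s\Delta_f(J)\}
$$
is disjoint from the convex set $\mathcal T\times(-\infty,\kappa_e)$. Hence there is a nonzero pair $(\Lambda,\alpha)$, with $\Lambda=P_1\Lambda P_1$, such that $\langle\Lambda,T\rangle-\alpha x$ is nonpositive on the first set and nonnegative on the second.

Letting $x\to\infty$ in the cone gives $\alpha\ge0$. The set $\mathcal T$ is closed under adding positive semidefinite matrices supported on $N_1$, so $\Lambda\succeq0$. If $\alpha=0$, the matrix obtained by cycling through $\mathcal Z$ would force $\Lambda=0$. We may therefore take $\alpha=1$, and obtain
$$
\langle\Lambda,J\rangle\le\Delta_f(J)\quad(J\in\mathcal J),\qquad \langle\Lambda,T\rangle\ge\kappa_e\quad(T\in\mathcal T). \tag{27}
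$$

Consider any subsequence on which $\mathcal R_n(f)/\log n$ is bounded. By (6), the matrices $P_1(\mathbb E_fJ_n)P_1/\log n$ are bounded along it. By (26), their limit points lie in $\mathcal T$. Along this subsequence,
$$
\liminf\frac{\mathbb E_f\langle\Lambda,J_n\rangle}{\log n}\ge\kappa_e(f). \tag{28}
$$
Since (27) gives $\mathcal R_n(f)\ge\mathbb E_f\langle\Lambda,J_n\rangle-K$, the first assertion follows. It is trivial when $N(f)=N_0$. It also gives the second assertion for periodic shifts.

**Step 2: Tracking.** Now fix any $\Lambda\succeq0$. Let $F_\Lambda$ be the closed set of shifts satisfying the first inequality in (27). We claim that, for almost every nonperiodic $f\in F_\Lambda\cap\mathcal D$,
$$
\limsup_n\frac{\mathcal R_n(f)-\mathbb E_f\langle\Lambda,J_n\rangle}{\log n}\ge\kappa_t(f). \tag{29}
$$
Put $\Theta(f)=ff^\top+\Lambda$. On $F_\Lambda$ we have $\max_J\langle\Theta(f),J\rangle=\rho(f)$. The numerator in (29) is therefore $\mathbb E_f\tilde D_{\Theta(f)}(Z^n)+O(1)$.

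Suppose the claim fails. By inner regularity and Lusin's theorem, there are numbers $b'>b>0$ and $n_0$, and a compact set $F$ of such shifts with positive measure, on which:

- $\kappa_t\ge b'$ and $\mathcal R_n(f)=o(n)$;
- $f\mapsto U_{\Theta(f)}$ is continuous;
- $\mathbb E_f\tilde D_{\Theta(f)}(Z^n)\le b\log n$ for all $n\ge n_0$.

Fix $\theta\in(0,1)$ and put $t_j=\lceil(1-\theta)^{-j}\rceil$. Define
$$
x_j(f)=\mathbf 1_F(f)\big[\tilde D_{\Theta(f)}(Z^{t_j})-\tilde D_{\Theta(f)}(Z^{t_{j-1}})\big]\ge0,\qquad r_j(f)=\mathbb E_fx_j(f).
$$
Let $f\in F$ be a density point of $F$. Draw a centered Gaussian $h$ with covariance $\sigma^2I$, and generate the data with shift $f+h/\sqrt{t_j}$. We show that
$$
\liminf_j\mathbb E_h\,r_j(f+h/\sqrt{t_j})\ge\theta\operatorname{tr}[(G-J^*)\Sigma],\qquad\Sigma=(J^*+\sigma^{-2}I)^{-1}. \tag{30}
$$

Sublinear loss and uniqueness of $J^*$ give $J(Z^n)/n\to J^*$ in $\mathbb P_f$-probability. By (24), the mixture law of the data up to $t_j$ has bounded Kullback–Leibler divergence from $\mathbb P_f$. Events whose $\mathbb P_f$-probability tends to zero therefore have mixture probability tending to zero. So the convergence at $n=t_{j-1}$ and $n=t_j$ also holds under the mixture.

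By (1), the posterior of $h$ at time $t_j$ is Gaussian with covariance $(J_{t_j}/t_j+\sigma^{-2}I)^{-1}$. Its mean is tight, since its second moment is at most $q\sigma^2$. As $x_j\ge0$, it suffices to prove the lower bound for the posterior expectation of $x_j$ along arbitrary data sequences with two properties: the posterior means are bounded, and both information ratios converge to $J^*$.

Along such a sequence, (8) and continuity of $U$ on $F$ give
$$
x_j(f+h/\sqrt{t_j})=\theta h^\top(G-J^*)h+\alpha_j(h)+o(1).
$$
Here $\alpha_j$ is affine, and the error is uniform over bounded $h$ in $F_j=\sqrt{t_j}(F-f)$. Since $f$ is a density point, $F_j$ fills every fixed ball in measure as $j\to\infty$.

Take a subsequence attaining the lower limit of the posterior expectations, which we may assume finite. The posterior densities are bounded below on the unit ball, and $x_j\ge0$. So the integrals of $|\alpha_j|$ over the part of that ball in $F_j$ are bounded. Hence the coefficients of $\alpha_j$ are bounded. Pass to a further subsequence on which $\alpha_j\to\alpha_\infty$ and the posterior means converge to some $\mu$.

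The quadratic $\psi(h)=\theta h^\top(G-J^*)h+\alpha_\infty(h)$ is nonnegative everywhere, because $x_j\ge0$. Integrating over larger and larger balls shows that the lower limit is at least
$$
\psi(\mu)+\theta\operatorname{tr}[(G-J^*)\Sigma]\ge\theta\operatorname{tr}[(G-J^*)\Sigma].
$$
This proves (30).

Convolution preserves the integral of $r_j$. Integrate (30) over $F$, apply Fatou's lemma, and let $\sigma\to\infty$ using Proposition 2. This gives
$$
\liminf_j\int_Fr_j\ge\theta b'\operatorname{Leb}(F).
$$
Summing over $j$ yields $b\log\frac1{1-\theta}\ge\theta b'$, which is false for small $\theta$. So (29) holds.

**Step 3: Adding the two costs.** If $N(f)=N_0$, apply (29) with $\Lambda=0$.

For each of the finitely many possible subspaces $N_1$, fix a countable dense set of positive semidefinite matrices supported on it. Outside one null set, (29) holds simultaneously for all these matrices.

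Let $\Lambda$ satisfy (27) at $f$, and let $\eta\in(0,1)$. By (6), $\Delta_f(J)\ge c\langle P_1,J\rangle$ for all $J\in\mathcal J$. Choose $\Lambda'$ in the countable set with
$$
(1-\eta)\Lambda\preceq\Lambda'\preceq(1-\eta)\Lambda+\eta cP_1 .
$$
Then $f\in F_{\Lambda'}$. If $\mathcal R_n(f)/\log n$ is unbounded, there is nothing to prove. Otherwise (28) holds along the whole sequence. Combining it with (29) for $\Lambda'$ gives
$$
\limsup_n\frac{\mathcal R_n(f)}{\log n}\ge(1-\eta)\kappa_e(f)+\kappa_t(f).
$$
Let $\eta\to0$. ∎
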